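# Sparse DNNs with Guaranteed Adversarial Robustness: A Sharp Law for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse deep neural networks (DNNs) are often observed to resist adversarial attacks better than dense ones. Existing explanations bound Lipschitz constants, so they depend on the weights and on an uncontrolled margin. This paper proves that sparsity alone gives a guarantee. Take any ReLU network and any data containing Gaussian noise of level $\sigma$. The probability that a correctly classified input activates at most $K_j$ neurons in each layer $j$, and yet has an $l_2$ adversarial example of size $\epsilon$, is at most $C(\epsilon/\sigma)\sqrt{\log(e+m/K_1)}\prod_j(2K_j+1)$, where $m$ is the width of the first layer. Under $l_\infty$ attacks the bound is multiplied by the square root of the first-layer fan-in. The weights, the other widths and the input dimension play no role. Both bounds are attained, up to an absolute constant, with $2K_j$ in place of $2K_j+1$. We also prove a guarantee that combines weight and activation sparsity, and a tight limit on the $l_2$ robustness of over-sparsified networks.

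## 1 Introduction

Trained DNNs are sparse in two ways. Most of their connections can be pruned at little cost in accuracy [9], and often only a small fraction of their neurons fire on a given input [16]. They are also vulnerable to small adversarial perturbations [22]. Anyone who sparsifies a network for efficiency therefore needs to know what happens to its robustness.

Guo et al. [8] studied this question and reported three phenomena. Sparsity helps linear classifiers against $l_\infty$ attacks but not against $l_2$ attacks. It helps nonlinear DNNs against both. Past some threshold it destroys robustness, particularly in $l_2$, before it affects accuracy. Their theorem for DNNs shows that random pruning lowers a bound on a local Lipschitz constant. This does not by itself imply robustness, since pruning may lower the classification margin just as much.

We determine what sparsity guarantees when nothing is known about the weights. Our main result, Theorem 3.1, bounds the probability that an input is both sparsely activating and attackable. It holds for every ReLU network. Sparsity is required only at the input itself, so the network may be dense arbitrarily close by and at the adversarial example. Theorem 4.1 shows that the bound is sharp in all its parameters at once. Theorem 3.2 brings in pruning: beyond the first layer, it suffices to count the active neurons fed by a single neuron. Theorem 4.2 gives the opposing effect. With $k$ active first-layer neurons, an $l_2$ perturbation of size $O(\sigma\sqrt k)$ erases the whole Gaussian component of the input, at any width. Each of the three phenomena thus has a rigorous worst-case counterpart.

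## 2 Related Works

Many robustness certificates divide a margin by a Lipschitz constant [11]. Muthukumar and Sulam [17] sharpen them using stably inactive neurons, and Croce et al. [5] certify an input through its distance to the boundary of its linear region. These certificates are computed from the weights, and sparsity alone is not shown to make them large. Hanin and Rolnick [10] bound the typical distance to a region boundary for random networks. Gopalakrishnan et al. [7] analyze a sparsifying front end for linear classifiers. For arbitrary weights, counting linear pieces as in Telgarsky [24] gives bounds in terms of the product of the *widths*.

The closest work on activation sparsity is by Awasthi et al. [1]. Building on Kane [12], they bound the sensitivity of sparsely activated networks to random noise on the hypercube. They treat one hidden layer, with bounded weights and with sparsity on all, or nearly all, inputs. Li et al. [15] study the Rademacher complexity of such networks. We treat adversarial perturbations at any depth, without either restriction.

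Our proofs extend two results on Gaussian surface area. Nazarov showed that a polytope with $m$ facets has surface area $O(\sqrt{\log m})$ by following outward normal rays (see [14]). Lemma 3.1 carries his idea to all cells that violate at most $K$ constraints, the objects known as $(\le K)$-levels [4], in a form that can be iterated through the layers. Lemma 3.4 adapts Ball's $O(n^{1/4})$ bound for convex sets [2], whose order is optimal [18].

A separate line of work shows that robust interpolation needs many parameters or neurons [3, 13, 19]. Theorem 4.2 instead bounds the number of neurons that must *fire*. Its matching example is a Gaussian version of the concentric spheres of Gilmer et al. [6].

## 3 Sparsity and Guaranteed Robustness

We consider classifiers on $\mathbb R^n$ with $L$ hidden layers,
$$a_0=x,\qquad a_j=(W_j^Ta_{j-1}+b_j)_+\quad(1\le j\le L),\qquad f=W_{L+1}^Ta_L+b_{L+1}.$$
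The prediction is $\hat y(x)=\arg\max_i f_i(x)$, with ties going to the smallest index. All weights and biases are arbitrary reals. A neuron is *active* if its output is positive, and $k_j(x)$ is the number of active neurons in layer $j$. The first layer has at most $m$ neurons, each with at most $s$ nonzero incoming weights. Throughout, $p\in\{2,\infty\}$, $q$ is the dual exponent, and
$$\kappa_2=1,\qquad \kappa_\infty=\sqrt s .$$

As in smoothed analysis [21], the data are
$$x=z+\sigma g,$$
where the signal and label $(z,y)$ have an arbitrary joint law and $g\sim N(0,I_n)$ is independent of them. Some assumption of this kind is necessary, since otherwise all the data could lie on the decision boundary. The classifier is deterministic, and the adversary sees both the network and $x$.

Let $V_p(\epsilon)$ be the event that $\hat y(x)=y$ but $\hat y(x')\ne y$ for some $x'$ with $\|x'-x\|_p\le\epsilon$. We use the two metrics of [8], evaluated against optimal attacks:
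$$r_\infty(\epsilon)=\Pr(\hat y(x)=y)-\Pr(V_\infty(\epsilon)),\qquad r_2=\mathrm E\,\mathrm{dist}_2\big(x,\{\hat y\ne y\}\big).$$
We write $\gamma$ and $\varphi$ for the standard Gaussian measure and density, and $c,C$ for positive absolute constants.

### 3.1 Linear Models

The linear case is elementary and serves as a reference. Let $\hat y=\mathrm{sgn}(w^Tx+b)$, where $w\neq0$ has at most $s$ nonzero entries. On $V_p(\epsilon)$ we have $0\le y(w^Tx+b)\le\epsilon\|w\|_q$. Given $(z,y)$, this margin is Gaussian with standard deviation $\sigma\|w\|_2$. Hence
$$\Pr(V_p(\epsilon))\le\frac{\epsilon\|w\|_q}{\sqrt{2\pi}\,\sigma\|w\|_2}\le\frac{\kappa_p\,\epsilon}{\sqrt{2\pi}\,\sigma}.\tag{1}$$
This is tight as $\epsilon\to0$ when $z$ lies on the boundary and $w$ has $s$ equal nonzero entries. So sparsity improves the $l_\infty$ guarantee and leaves the $l_2$ guarantee unchanged.

### 3.2 Deep Neural Networks

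For a measurable subset $F$ of a finite union of hyperplanes, with Euclidean unit normal $\nu$ and surface element $d\mathcal H$, put
$$\mu(F)=\int_F\|\nu\|_q\,\varphi\,d\mathcal H .$$
For an open convex polyhedron $Q$, let $\mathrm{Per}(Q)=\mu(\partial Q)$. The following lemma is the main step. However many hyperplanes cut $Q$, its sparse cells have total perimeter at most $2K+1$ times that of $Q$, plus a term caused by the variation of $\varphi$.

**Lemma 3.1** (The perimeter of sparse cells). *Let $Q$ be an open convex polyhedron, $K\ge0$ an integer and $t>0$. Let $h_1,\dots,h_N$ be affine functions with $\|\nabla h_i\|_q=1$, and let $e_i$ satisfy $\|e_i\|_p=1$ and $\nabla h_i\cdot e_i=1$. Assume that the hyperplanes $\{h_i=t\}$ are pairwise distinct, and likewise the hyperplanes $\{h_i=-t\}$. For $A\subseteq[N]$ define*
$$Q_A=\{x\in Q:\ h_i(x)>t\text{ for }i\in A,\ \ h_i(x)<-t\text{ for }i\notin A\}.$$
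*Then*
$$\sum_{|A|\le K}\mathrm{Per}(Q_A)\le(2K+1)\,\mathrm{Per}(Q)+2\int_Q\max_{|J|\le K+1}\sum_{i\in J}|e_i\cdot x|\;d\gamma(x).$$

*Proof.* Only sets $A$ with $|A|\le K$ are considered. The closures $\overline{Q_A}$ are disjoint because $t>0$. Let $G$ be the part of their union that lies on $\partial Q$. Let $F_i^\pm$ be the part that lies in $Q\cap\{h_i=\pm t\}$. Then
$$\sum_A\mathrm{Per}(Q_A)\le\mu(G)+\sum_i\big(\mu(F_i^+)+\mu(F_i^-)\big).\tag{2}$$
Delete from $F_i^\pm$ the points at which $h_l=h_i$ for some $l\ne i$. By assumption they form a $\mu$-null set.

From every $v\in F_i^\pm$ draw the ray $v+ue_i$, $u>0$. Let $J^\pm(x)$ be the set of indices $i$ for which $x$ lies on a ray from $F_i^\pm$.

*Few rays pass through any point.* Define the rank of $i$ at $x$ as $\#\{l:h_l(x)\ge h_i(x)\}$. At a point of $F_i^+\cap\overline{Q_A}$, every index counted belongs to $A$, so the rank of $i$ is at most $K$. At a point of $F_i^-\cap\overline{Q_A}$, every index counted belongs to $A\cup\{i\}$, so the rank is at most $K+1$.

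Along the ray, $h_i$ grows at rate $1$, while every $h_l$ grows at rate at most $1$ by Hölder's inequality. The rank of $i$ therefore never increases. Applying this to the member of $J^\pm(x)$ with the smallest value $h_i(x)$ gives
$$|J^+(x)|\le K,\qquad |J^-(x)|\le K+1.$$
If $x\in G\cap\overline{Q_A}$, then each $i\in J^-(x)$ has $h_i(x)>-t$ and so belongs to $A$. In that case $|J^-(x)|\le K$. Altogether,
$$1_G+|J^+|+|J^-|\le 2K+1\quad\text{on }\partial Q.\tag{3}$$

*Integration along the rays.* Let $u(v)\in(0,\infty]$ be the time at which the ray from $v$ leaves $Q$. Since $\nabla\varphi(x)=-x\varphi(x)$,
$$\varphi(v)\le\varphi\big(v+u(v)e_i\big)+\int_0^{u(v)}|e_i\cdot(v+ue_i)|\,\varphi(v+ue_i)\,du,$$
where the first term is zero if $u(v)=\infty$. Integrate this over $F_i^\pm$ against $|\nu\cdot e_i|\,d\mathcal H$, which equals $\|\nu\|_q\,d\mathcal H$ there. The measure $|\nu\cdot e_i|\,d\mathcal H$ is preserved by sliding along $e_i$ from one hyperplane to another, and its product with $du$ is Lebesgue measure. On $\partial Q$ we have $|\nu\cdot e_i|\le\|\nu\|_q$. Therefore
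$$\mu(F_i^\pm)\le\mu\{x\in\partial Q:i\in J^\pm(x)\}+\int_Q1_{i\in J^\pm(x)}\,|e_i\cdot x|\,d\gamma(x).$$
Sum over $i$ and both signs, and use (2) and (3). ∎

We next control the integral term. Let $w_i$ be the columns of $W_1$. For a set $T$ of first-layer neurons, let $E_T$ be the span of $\{w_i:i\in T\}$ and let $U_T$ be the union of their supports. For nonzero $a\in E_T$ define a vector $e_T(a)$ as follows. If $p=2$, it is $a/\|a\|_2$. If $p=\infty$, it is $\mathrm{sgn}(a)$ on $U_T$, with $\mathrm{sgn}(0)=1$, and zero elsewhere. In both cases $\|e_T(a)\|_p=1$ and $a\cdot e_T(a)=\|a\|_q$.

**Lemma 3.2** (Two Gaussian estimates). *Let $K\ge1$ and $\lambda=\log(e+m/K)$. For any $m$ vectors $e_i$ with $\|e_i\|_2\le\kappa_p$,*
$$\mathrm E\max_{|J|\le K+1}\sum_{i\in J}|e_i\cdot g|\le4\kappa_pK\sqrt\lambda.\tag{4}$$
*Moreover,*
$$\mathrm E\max_{|T|\le K}\ \sup_{a\in E_T\setminus\{0\}}|e_T(a)\cdot g|\le C\kappa_pK\sqrt\lambda.\tag{5}$$

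*Proof.* Put $u=\sqrt{2\lambda}$. The maximum in (4) is at most $(K+1)\kappa_pu+\sum_i(|e_i\cdot g|-\kappa_pu)_+$. Each term of the sum has mean at most $\kappa_pe^{-u^2/2}\le\kappa_pK/m$. This gives (4).

For (5), fix $T$ and call the supremum $X_T$. If $p=2$, then $X_T$ is the length of the projection of $g$ onto $E_T$, so $\mathrm EX_T\le\sqrt K$.

If $p=\infty$, the sign patterns of a space of dimension at most $K$ form a class of VC dimension at most $K$. For $0<\delta\le2$, such a class is covered by $(4/\delta)^{CK}$ Euclidean balls of radius $\delta\sqrt{|U_T|}$. Dudley's entropy integral then gives $\mathrm EX_T\le C\sqrt{K|U_T|}\le CK\sqrt s$. See [25, Chapter 8] for both facts.

In either case $X_T$ is a $\kappa_p\sqrt K$-Lipschitz function of $g$, and there are at most $e^{2K\lambda}$ sets $T$. Gaussian concentration yields $\mathrm E\max_TX_T\le\max_T\mathrm EX_T+\kappa_p\sqrt K\sqrt{4K\lambda}$. ∎

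We now describe the linear regions, for a fixed label $y$. The only *cell of level* $0$ is $\mathbb R^n$. On a cell $R$ of level $j-1$, each pre-activation of layer $j$ coincides with an affine function. Discard the constant ones, divide each of the others by the $l_q$ norm of its gradient, and remove duplicates. This leaves functions $h_1,\dots,h_N$. The *children* of $R$ are the nonempty sets
$$\{x\in R:\ h_i(x)>0\text{ for }i\in A,\ \ h_i(x)<0\text{ for }i\notin A\},\qquad A\subseteq[N],$$
and these are the cells of level $j$. At level $L+1$ we use the differences $f_i-f_y$, $i\ne y$, as pre-activations, and keep only the child with $A=\emptyset$.

Almost every correctly classified point lies in a cell of level $L+1$, and then that whole cell is classified correctly. For a cell $R$, let $R^t$ be the set obtained by replacing each defining condition $h>0$ or $h<0$, at every level, by $h>t$ or $h<-t$. It consists of the points at $l_p$ distance more than $t$ from the complement of $R$.

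**Theorem 3.1** (Activation sparsity and robustness of DNNs). *Let $L\ge1$, let $K_1,\dots,K_L\ge1$ be integers, and put*
$$\Lambda=\sqrt{\log(e+m/K_1)}\ \prod_{j=1}^L(2K_j+1).$$
*For every network, every law of $(z,y)$, every $\epsilon>0$ and $p\in\{2,\infty\}$,*
$$\Pr\big(V_p(\epsilon)\text{ and }k_j(x)\le K_j\text{ for all }j\big)\le C\kappa_p\Lambda\,\frac\epsilon\sigma .$$

*Proof.* Condition on $(z,y)$. Translating and rescaling the input does not change which weights are zero, so we may assume $z=0$ and $\sigma=1$. Put $\lambda=\log(e+m/K_1)$ and $K_{L+1}=0$.

Call a cell *sparse* if $|A|\le K_j$ at every level $j$ of its construction. Let $P_j(t)$ be the sum of $\mathrm{Per}(R^t)$ over the sparse cells of level $j$. Up to a null set, the event in the theorem is contained in the union of $R\setminus R^\epsilon$ over the sparse cells of level $L+1$.

On $R$, the $l_p$ distance to the complement is the minimum of the normalized functions $|h|$ that define $R$. Each of them satisfies $1/\|\nabla h\|_2=\|\nu\|_q$. By the coarea formula, the probability of the event is at most
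$$\int_0^\epsilon P_{L+1}(t)\,dt.\tag{6}$$

Two distinct normalized functions can share their level set at height $\pm t$ only if their sum is identically $\pm2t$. So for all but finitely many $t$, Lemma 3.1 applies to every $Q=R^t$. The sets $Q_A$ are then exactly the shrunken children of $R$.

At level $1$, take $Q=\mathbb R^n$ and $e_i=e_{\{i\}}(w_i)$. Since $\mathrm{Per}(\mathbb R^n)=0$, the lemma and (4) give
$$P_1(t)\le8\kappa_pK_1\sqrt\lambda.$$

Inside a sparse cell of level $1$, the gradients of all later pre-activations lie in a single space $E_T$ with $|T|\le K_1$. At levels $j\ge2$ we therefore take $e_i=e_T(\nabla h_i)$. Let $\Gamma$ be the left side of (5) with $K=K_1$. The cells of level $j-1$ are disjoint, so summing Lemma 3.1 over the sparse ones gives
$$P_j(t)\le(2K_j+1)P_{j-1}(t)+2(K_j+1)\Gamma\le(2K_j+1)\big(P_{j-1}(t)+2\Gamma\big).$$
The factor $2K_j+1$ is at least $3$ for $j\le L$ and equals $1$ for $j=L+1$. Iterating,
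$$P_{L+1}(t)\le\Big(P_1(t)+2\Gamma\sum_{i\ge0}3^{-i}\Big)\prod_{j=2}^L(2K_j+1)\le C\kappa_p\Lambda.\tag{7}$$
Substituting into (6) finishes the proof. ∎

**Corollary 3.1** (The two robustness metrics). *Let $\pi$ be the probability that $x$ is classified correctly and $k_j(x)\le K_j$ for all $j$. Then*
$$r_\infty(\epsilon)\ge\pi-C\sqrt s\,\Lambda\,\frac\epsilon\sigma\qquad\text{and}\qquad r_2\ge\frac{\pi^2\sigma}{2C\Lambda}.$$

*Proof.* The first bound is immediate. For the second, $\mathrm{dist}_2(x,\{\hat y\neq y\})\ge\epsilon$ with probability at least $\pi-C\Lambda\epsilon/\sigma$. Integrate over $0<\epsilon<\pi\sigma/(C\Lambda)$. ∎

Comparing with (1) locates the discrepancy observed in [8]. The factor $\kappa_p$ is present in linear and nonlinear models alike, and it matters only under $l_\infty$ attacks. The factor $\Lambda$ comes from nonlinearity. It is the same for both norms, and sparsity reduces it.

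The proof covers convolutions and skip connections between hidden layers without change. For $j\ge2$, one may also replace $k_j(x)$ by the number of neurons whose state at $x$ differs from their state at $z$. To see this, negate the functions $h_i$ of the neurons that are active at $z$.

There is also a consequence for learning. Letting $t\to0$ in (7) with $p=2$ shows that the union of the sparse cells carrying a given label has Gaussian surface area $O(\Lambda)$. Sets of surface area at most $S$ are agnostically learnable under $\gamma$, to excess error $\delta$, in time $n^{O(S^2/\delta^4)}$ [14]. Hence binary networks that are sparse on all but an $\eta$ fraction of Gaussian inputs are learnable to excess error $\eta+\delta$ in time $n^{O(\Lambda^2/\delta^4)}$. This is a Gaussian counterpart of the main theorem of [1] that allows deep networks and unbounded weights.

### 3.3 Pruned Deep Neural Networks

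Theorem 3.1 uses weight sparsity only in the first layer. To use it elsewhere, let $M_j$ be the binary mask of $W_j$, and let $D_j(x)$ be the diagonal matrix indicating the active neurons of layer $j$. Define
$$\beta_1(x)=k_1(x),\qquad\beta_j(x)=\text{the largest row sum of }M_jD_j(x)\quad(j\ge2).$$
Thus $\beta_j(x)$ is the largest number of active neurons fed by one neuron of layer $j-1$. It is at most $k_j(x)$ and at most the largest fan-out of layer $j-1$, and it can be far smaller than both.

Fix $B_1,\dots,B_L\ge1$. The functions $\beta_j$ are constant on each cell of level $L$. Call such a cell *admissible* if $\beta_j\le B_j$ on it for all $j$.

**Lemma 3.3** (A line meets few admissible cells). *Every line meets at most $\prod_{j=1}^L(4B_j)$ admissible cells.*

*Proof.* Number the admissible cells met by the line as $1,\dots,T$, in order. For a neuron $v$, let $h_v^i$ and $a_v^i$ be the affine functions that give its pre-activation and its output on cell $i$. A *change* is a pair $(v,i)$ with $a_v^i\ne a_v^{i+1}$. Let $N_j$ be the number of changes in layer $j$. Consecutive cells differ in the state of some neuron, so $T\le1+\sum_jN_j$.

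Write $\Pi_j=B_1\cdots B_j$. On an admissible cell, at most $\Pi_j$ neurons of layer $j$ have nonconstant output. This follows by induction, since for $j\ge2$ each such neuron is active and is fed by a neuron with nonconstant output.

A first-layer neuron changes at most once, and if it does, it is active on cell $1$ or on cell $T$. So $N_1\le2B_1$.

Let $j\ge2$. A *mark* is a triple $(v,i,i')$ such that $v$ is in layer $j$, $h_v^i\ne h_v^{i+1}$, $i'\in\{i,i+1\}$, and $v$ is active on cell $i'$. For every mark, some neuron feeding $v$ has a change at $i$. Hence there are at most $2B_jN_{j-1}$ marks.

For each $v$, split $1,\dots,T$ into maximal runs on which $h_v^i$ is the same function. A change between two runs yields a mark, and distinct such changes yield distinct marks.

Within a run there is at most one change, since an affine function is monotone on a line. If there is one, then $v$ has nonconstant output at one end of the run. Either that end is cell $1$ or cell $T$, or it yields a mark, and distinct runs yield distinct marks. Therefore
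$$N_j\le4B_jN_{j-1}+2\Pi_j .$$
By induction $N_j\le\frac23(4^j-1)\Pi_j$. Summing over $j$ gives $T\le4^L\Pi_L$. ∎

**Lemma 3.4** (From lines to balls). *Consider a finite family of disjoint open convex sets such that every line meets at most $N$ of them. Let $\Theta$ be the set of points that lie in a member and are within Euclidean distance $\epsilon$ of its complement. Then $\gamma(\Theta)\le20\,n^{1/4}N\epsilon$.*

*Proof.* Put $\tau=n^{-1/4}$ and fix $a\in\{1,(1+\tau^2)^{-1/2}\}$. Let $g,g'$ be standard Gaussian vectors and let $t$ be uniform on $[-\tau,\tau]$, all independent. Write $X(u)=a(g+ug')$.

Let $\mathcal E$ be the event that $X(t)$ lies in a member $R$ and at least one of the points $X(t\pm2\epsilon)$ lies outside $R$. Given $g$ and $g'$, each member met by the line contributes a set of values of $t$ of length at most $4\epsilon$. So $\Pr(\mathcal E)\le2N\epsilon/\tau$.

Now condition on $t$ and on $X(t)=x\in\Theta\cap R$. By convexity there is a unit vector $\nu$ with $R\subseteq\{v:\nu\cdot(v-x)<\epsilon\}$. The conditional law of $\nu\cdot g'$ is Gaussian with variance $1/(1+t^2)\ge1/2$. Whatever its mean, $|\nu\cdot g'|\ge1/\sqrt2$ with probability at least $0.31$. Since $a\ge1/\sqrt2$, this implies $\mathcal E$. Consequently
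$$\Pr(X(t)\in\Theta)\le6.5\,N\epsilon/\tau.\tag{8}$$

Given $t$, the point $X(t)$ has law $N(0,e^wI)$, where $w=\log(a^2(1+t^2))$ and $|w|\le\tau^2$. Its density relative to $\gamma$ is
$$\exp\big(-nw/2+\|x\|_2^2(1-e^{-w})/2\big).$$
On $\{\|x\|_2^2\ge n\}$ use $a=1$, so that $w\ge0$. On the complement use the other value of $a$, so that $w\le0$. In both cases the density is at least
$$\exp\big(n(1-w-e^{-w})/2\big)\ge\exp(-0.36\,nw^2)\ge2/3 .$$
Applying (8) to each of the two parts of $\Theta$ gives $\gamma(\Theta)\le2\cdot\frac32\cdot6.5\,N\epsilon/\tau$. ∎

**Theorem 3.2** (Joint sparsity and robustness of DNNs). *For every network with $L\ge1$, every law of $(z,y)$ and every $\epsilon>0$,*
$$\Pr\big(V_2(\epsilon)\text{ and }\beta_j(x)\le B_j\text{ for all }j\big)\le20\,n^{1/4}\,\frac\epsilon\sigma\prod_{j=1}^L(4B_j).$$
*The same holds for $V_\infty(\epsilon)$ with an extra factor $\sqrt{sB_1}$.*

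*Proof.* As before, assume $z=0$ and $\sigma=1$. Each admissible cell has at most one child of level $L+1$. Apply Lemma 3.4 to these children, with $N$ given by Lemma 3.3.

For the second claim, every affine function defining such a child has a gradient with at most $sB_1$ nonzero entries. A point within $l_\infty$ distance $\epsilon$ of its zero set is therefore within $l_2$ distance $\epsilon\sqrt{sB_1}$ of it. ∎

Consider the random pruning model of [8], in which each weight of layer $j$ is removed independently with probability $\alpha_j$. Let $n_j$ be the width of layer $j$. By a Chernoff bound, with probability at least $1-\delta$ over the masks,
$$\beta_j(x)\le2(1-\alpha_j)n_j+\log(Ln_{j-1}/\delta)\qquad\text{for all }x\text{ and }2\le j\le L.$$
Until the logarithm dominates, pruning layer $j$ thus enlarges the guaranteed $l_2$ radius by a factor of order $1/(1-\alpha_j)$. This remains true after arbitrary retraining of the surviving weights.

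## 4 Tightness Results

In this section we show that Theorem 3.1 cannot be substantially improved, and then examine the cost of too much sparsity.

### 4.1 Every Factor in the Guarantee Is Needed

The construction applies the zigzag maps of [24] to the largest of many independent Gaussians.

**Theorem 4.1** (The least robust sparse DNNs). *Let $L,s,K_1,\dots,K_L\ge1$ be integers, let $m\ge2K_1$, and let $n\ge s\lfloor m/K_1\rfloor$. There are a binary network with these values of $L,m,s$ and a fixed pair $(z,y)$ such that, for both $p\in\{2,\infty\}$ and all $\epsilon>0$,*
$$\Pr\big(V_p(\epsilon)\text{ and }k_j(x)\le K_j\text{ for all }j\big)\ge c\min\Big\{1,\ \kappa_p\,\frac\epsilon\sigma\sqrt{\log(e+m/K_1)}\prod_{j=1}^L(2K_j)\Big\}.$$

*Proof.* Take $z=0$ and $M=\lfloor m/K_1\rfloor\ge2$. Choose $M$ disjoint blocks of $s$ coordinates, and let $u_i$ be the sum of block $i$ divided by $\sigma\sqrt s$. The $u_i$ are independent standard Gaussians.

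Define $0\le\tau_0<\tau_1$ by $\Pr(u_1>\tau_0)=1/M$ and $\Pr(u_1>\tau_1)=1/(4M)$, and put $w=\tau_1-\tau_0$. The Gaussian hazard rate $\varphi(u)/\Pr(u_1>u)$ is increasing, is at least $c\sqrt{\log M}$ at $\tau_0$, and has integral $\log4$ over $[\tau_0,\tau_1]$. Hence
$$w\le C/\sqrt{\log(e+m/K_1)}\qquad\text{and}\qquad\varphi(\tau_1)\ge\varphi(\tau_0)/4.$$

Let $\mathcal E$ be the event that exactly one $u_i$ exceeds $\tau_0$ and that it is below $\tau_1$. Its probability is $\frac34(1-1/M)^{M-1}>\frac14$. On $\mathcal E$ put $v=(u_i-\tau_0)/w$ for this index $i$. The conditional density of $v$ is at least $1/4$ on $(0,1)$.

Let $Z_N:[0,1]\to[0,1]$ interpolate linearly between the values $Z_N(r/N)=r\bmod2$. These maps satisfy $Z_N\circ Z_{N'}=Z_{NN'}$. The first layer consists of the neurons $(u_i-\tau_0-rw/K_1)_+$ with $i\le M$ and $0\le r<K_1$. On $\mathcal E$, at most $K_1$ of them are active, and a fixed linear combination of them equals $Z_{K_1}(v)$.

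For $j\ge2$, layer $j$ receives a scalar $v'\in[0,1]$ and consists of the neurons
$$\Big(\frac r{2K_j}-v'\Big)_+\ \ (1\le r\le K_j),\qquad\Big(v'-\frac r{2K_j}\Big)_+\ \ (K_j\le r<2K_j).$$
At most $K_j$ of them are active. Together with the constants, they span the continuous piecewise linear functions with knots at the multiples of $1/(2K_j)$. So the layer can pass on $Z_{2K_j}(v')$.

The network predicts $y$ exactly when its final scalar exceeds $1/2$. On $\mathcal E$ this scalar is $Z_N(v)$, where $N=\frac12\prod_j(2K_j)$. It crosses $1/2$ at the $N$ points $(r+\frac12)/N$.

A perturbation of $l_p$ norm at most $\epsilon$ on block $i$ can move $v$ by any amount up to $\delta=\kappa_p\epsilon/(\sigma w)$. The correctly classified but attackable values of $v$ thus have total length at least $\min\{N\delta,1/2\}$. The probability in question is at least $\frac1{16}\min\{N\delta,1/2\}$. ∎

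The products in Theorems 3.1 and 4.1 differ by a factor of at most $\exp(\sum_j1/(2K_j))$. So the worst-case probability is determined up to an absolute constant, uniformly in the depth, whenever every $K_j\ge L$.

Since $\beta_j\le k_j$, the same example shows that the product in Theorem 3.2 is necessary up to a factor $2^L$. Its factor $n^{1/4}$ cannot be dropped at unrestricted width either. The polytopes of [18] have Gaussian surface area at least $cn^{1/4}$, and each is the set on which a layer of neurons is inactive.

### 4.2 Keep Enough Neurons Firing

Sparsity raises the robustness that every network must have. We now show that it lowers the robustness that any network can have. Here we allow more general data, $x=z+Hg$, where the matrix $H$ may depend on $(z,y)$ and has operator norm at most $\sigma$. The Gaussian component can then carry information about the label.

We use two classical facts. By Šidák's inequality [20], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. By Talagrand's transportation inequality [23], $\mathrm E\,\mathrm{dist}_2(g,Y)^2\le2\log(1/\gamma(Y))$ for every Borel set $Y$ of positive measure.

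**Theorem 4.2** (The robustness of over-sparsified DNNs). *Let $\bar k=\mathrm E\,k_1(x)$. For every network and every $\epsilon>0$,*
$$\Pr\big(\hat y(x')=y\text{ for all }\|x'-x\|_2\le\epsilon\big)\le\Pr(\hat y(z)=y)+\frac{10\,\sigma^2\bar k}{\epsilon^2}.$$

*Proof.* Condition on $(z,y)$. Write the $i$-th first-layer pre-activation at $z+Hv$ as $c_i+d_i\cdot v$, and ignore the neurons with $d_i=0$. Let $\pi_i=\Pr(c_i+d_i\cdot g>0)$ and $k=\sum_i\pi_i$.

Let $E$ be the span of those $d_i$ with $\pi_i>1/4$, so that $\dim E\le4k$. Every other neuron has $c_i<0$. Put
$$Y=\{v\in E^\perp:\ |d_i\cdot v|\le|c_i|\text{ whenever }\pi_i\le1/4\}.$$
For $v\in Y$, the first layer has the same output at $z+Hv$ as at $z$, and so $\hat y(z+Hv)=\hat y(z)$.

Under the standard Gaussian measure on $E^\perp$, the $i$-th slab has measure at least $1-2\pi_i\ge16^{-\pi_i}$. By Šidák's inequality, $Y$ has measure at least $16^{-k}$. Applying Talagrand's inequality in $E^\perp$ gives
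$$\mathrm E\,\mathrm{dist}_2(g,Y)^2\le4k+2k\log16\le10k.$$
Average over $(z,y)$ and use Markov's inequality. Except with probability $10\sigma^2\bar k/\epsilon^2$, some $x'$ within distance $\epsilon$ of $x$ has $\hat y(x')=\hat y(z)$. ∎

This bound is also tight. Take $z=0$ and two equally likely classes, with $H=\sigma I$ and $H=\sigma I/2$. By the theorem, every network has robust accuracy at most $0.6$ at $l_2$ radius $10\sigma\sqrt{\bar k}$.

For the converse, let $k\le n$ and compare $\frac1k\sum_{i\le k}|x_i|$ with $0.6\sigma$. This uses the neurons $(\pm x_i)_+$, which have fan-in one, and almost surely exactly $k$ of them are active. The statistic has mean $\sigma\sqrt{2/\pi}$ in one class and half of that in the other. It is $1$-Lipschitz in $l_\infty$ and $k^{-1/2}$-Lipschitz in $l_2$. By Gaussian concentration, with probability at least $1-e^{-k/250}$ it lies on the correct side of the threshold by more than $\sigma/10$. The prediction then withstands $l_\infty$ attacks of size $\sigma/10$ and $l_2$ attacks of size $\sigma\sqrt k/10$.

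So for $C\le k\le n$, the best $l_2$ radius on this task at robust accuracy $3/4$ is $\Theta(\sigma\sqrt k)$. As $k$ falls from $n$ to a large constant, clean accuracy and $l_\infty$ robustness survive, while the $l_2$ radius must shrink by a factor of order $\sqrt n$. This agrees qualitatively with the heavily pruned LeNet-300-100 of [8], whose $r_2$ falls while its $r_\infty$ does not.

## 5 Conclusions

On data with a Gaussian component, sparsity guarantees adversarial robustness for ReLU networks with arbitrary weights. The guaranteed $l_2$ radius is of order $\sigma/\Lambda$, where $\Lambda$ is essentially the product of the numbers $2K_j+1$. The guaranteed $l_\infty$ radius is smaller by the square root of the first-layer fan-in. Pruning hidden layers gives a guarantee of the same form. In the other direction, classes that differ only in their Gaussian component cannot be separated at $l_2$ radius beyond $O(\sigma\sqrt{\bar k})$.

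These guarantees decay exponentially with depth, so they are numerically weak for large networks. Theorem 4.1 shows that this is unavoidable for any argument based on these sparsity counts alone. We do not know whether the factors $\sqrt{\log(e+m/K_1)}$ and $\sqrt s$ of Theorem 3.1 can replace $n^{1/4}$ and $\sqrt{sB_1}$ in Theorem 3.2.

## References

[1] P. Awasthi, N. Dikkala, P. Kamath, and R. Meka. Learning neural networks with sparse activations. In *COLT*, 2024.

[2] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.*, 10, 1993.

[3] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. In *NeurIPS*, 2021.

[4] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[5] F. Croce, M. Andriushchenko, and M. Hein. Provable robustness of ReLU networks via maximization of linear regions. In *AISTATS*, 2019.

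[6] J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.

[7] S. Gopalakrishnan, Z. Marzi, U. Madhow, and R. Pedarsani. Combating adversarial attacks using sparse representations. arXiv:1803.03880, 2018.

[8] Y. Guo, C. Zhang, C. Zhang, and Y. Chen. Sparse DNNs with improved adversarial robustness. In *NeurIPS*, 2018.

[9] S. Han, J. Pool, J. Tran, and W. Dally. Learning both weights and connections for efficient neural network. In *NeurIPS*, 2015.

[10] B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. In *ICML*, 2019.

[11] M. Hein and M. Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In *NeurIPS*, 2017.

[12] D. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.

[13] Y. Kim, C. Moon, and C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. In *NeurIPS*, 2025.

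[14] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

[15] X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

[16] Z. Li et al. The lazy neuron phenomenon: On emergence of activation sparsity in transformers. In *ICLR*, 2023.

[17] R. Muthukumar and J. Sulam. Adversarial robustness of sparse local Lipschitz predictors. arXiv:2202.13216, 2022.

[18] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer, 2003.

[19] Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

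[21] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[22] C. Szegedy et al. Intriguing properties of neural networks. In *ICLR*, 2014.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[24] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
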